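# Generic stability of directed formation control: a classification in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which orientations of a sensing graph on $n\ge d+1$ agents make the directed distance-based controller in $\mathbb R^d$ locally exponentially stable at every generic target. For $d\ge3$ we give a complete answer, checkable in linear time: every strong component is a tournament or a directed cycle, its members sense the same outside agents, and a counting condition holds. In particular, every orientation of a complete graph works without gain tuning. In the plane the condition remains sufficient. There we prove it necessary for minimally rigid graphs, and for all graphs if stability must survive every positive weighting of the sensed agents.

## 1. Introduction

In distance-based formation control, a team of agents must assume a shape described by some of its pairwise distances, with each agent acting on its own measurements. When both ends of every edge react to its length error, the local theory is combinatorial. The gradient controller of Krick et al. (2009) is locally exponentially stable at generic targets exactly when the graph is $d$-rigid; see also Sun et al. (2016).

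Under directed sensing only one end of each edge reacts, and rigidity no longer decides stability. Persistence (Hendrickx et al., 2007) describes the kinematics of this setting. For minimally persistent planar formations, Yu et al. (2009) and Summers et al. (2011) obtain stability by tuning gains to the target. Without tuning, the classical cyclic example is the directed triangle (Cao et al., 2011).

Theran, Zelazo and Sidman (2025, Theorems 1 and 3) treat arbitrary orientations. They prove stability at a given target when a quadratic form in edge space is positive definite, observe that stability can depend on the target, and ask for families on which their test holds generically. Theran, Zelazo, Dewar and Schulze (2026) sharpen the test to a necessary and sufficient eigenvalue condition, again at a given target. They also characterize the *acyclic* orientations that are stable at every generic target, and show that a stable formation can be extended acyclically. A related count for acyclic structures is given by García de Marina (2026).

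Here we remove the acyclicity assumption. We define a class of orientations, the *$d$-cascades*, and prove that they are stable at every generic target. For $d\ge3$ no other orientation has this property, whatever constant positive edge gains are used (Theorem 1). The numerical test at each target is thus replaced by one test on the graph. In the plane we prove the converse under either of two extra hypotheses.

Section 2 sets up the problem. Section 3 states the classification and proves stability, using a sum-of-squares identity for tournaments and a small-gain estimate for cycles. Section 4 proves the converses through four families of forbidden induced subgraphs. Section 5 shows that, with unit gains and $n\ge d+1\ge3$, the quadratic test of Theran et al. (2025) holds at all generic targets only for the planar directed triangle (Theorem 2).

**Notations:** $\vec{\mathcal G}$ is an orientation of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices. We read $i\to j$ as "$i$ senses $j$", and a set senses $j$ if one of its members does. A vertex set is *closed* if no edge leaves it, and *strong* if it induces a strongly connected graph. We often identify a vertex set with the subgraph it induces. A *tournament* is an orientation of a complete graph, possibly a single vertex. *Generic* means outside a proper algebraic subset. Points of $\mathbb R^d$ are in *general position* if any $d+1$ or fewer are affinely independent. The *trivial motions* of a configuration $p$ are the vectors $x_i=\Omega p_i+c$ with $\Omega$ skew-symmetric, and they form a space $\mathcal T$. We put $\tau=\binom{d+1}{2}$ and write $J$ for the rotation of the plane by $\pi/2$.

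## 2. The Directed Formation Control Problem

**Assumption 1.** The dimension is $d\ge2$, and there are $n\ge d+1$ agents.

Given a target $p^*$, let $m^*_{ij}=\|p_i^*-p_j^*\|^2$. The directed controller with constant gains $w_{ij}>0$ is
$$\dot p_i=\sum_{j:\,i\to j}w_{ij}\big(\|p_i-p_j\|^2-m^*_{ij}\big)(p_j-p_i).\tag{1}$$
The controller of Theran et al. (2025) has *unit gains*, $w_{ij}=1$. More generally, we speak of *agent gains* if $w_{ij}=\lambda_j>0$ depends only on the sensed agent.

We call (1) *stable at $p^*$* if it is locally exponentially stable there. That is, there are $K,c>0$ such that every solution starting near $p^*$ has a limit $q$ congruent to $p^*$, with $\|p(t)-q\|\le Ke^{-ct}\|p(0)-p^*\|$. For fixed gains, (1) is *generically stable* if it is stable at every generic target.

The rigidity matrix $R$ and its directed version $\vec R$ are defined, for $i\to j$, by
$$(Rx)_{ij}=(p_i-p_j)^\top(x_i-x_j),\qquad(\vec Rx)_{ij}=(p_i-p_j)^\top x_i.$$
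With $W=\operatorname{diag}(w_{ij})$, the linearization of (1) at a target $p$ is $\dot x=-2Lx$, where
$$L=\vec R^\top WR,\qquad(Lx)_i=\sum_{j:\,i\to j}w_{ij}(p_i-p_j)(p_i-p_j)^\top(x_i-x_j).$$
Note that $\mathcal T\subseteq\operatorname{Ker}L$. The following is the node-space form of Theorem II.7 of Theran et al. (2026).

**Lemma 1 (Spectral criterion).** Let $p$ affinely span $\mathbb R^d$. Then (1) is stable at $p$ if and only if zero is an eigenvalue of $L$ of algebraic multiplicity $\tau$ and all other eigenvalues have positive real part.

*Proof.* The Euclidean group acts freely and properly on affinely spanning configurations, and (1) is equivariant. So (1) descends to the quotient manifold, where its linearization is the map induced by $-2L$ on $\mathbb R^{dn}/\mathcal T$. An equilibrium of a smooth system is exponentially stable exactly when its linearization is Hurwitz (Khalil, 2002, Corollary 4.3). Near the congruence class of the target, $\|\dot p\|$ is at most a constant times the distance to that class. Integrating $\dot p$ therefore lifts exponential convergence in the quotient to exponential convergence of the positions. ∎

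By the Routh–Hurwitz criterion, the stable spanning targets form a semialgebraic set. Hence, if generic stability fails, stability fails on a nonempty open set of targets.

We write $L[X]$ for the principal submatrix of $L$ on a vertex set $X$. If $X$ is closed, then $L[X]$ is the matrix $L$ of the subgraph induced by $X$.

## 3. From Pointwise Tests to Generic Stability

### 3.1 Cascades

List the strong components of $\vec{\mathcal G}$ as $C_1,\dots,C_\ell$, so that each set $X_k=C_1\cup\dots\cup C_k$ is closed, and put $X_0=\emptyset$. The *anchors* of $C_k$ are the vertices outside $C_k$ that it senses. They form a set $A_k\subseteq X_{k-1}$.

**Definition 1.** $\vec{\mathcal G}$ is a *$d$-cascade* if, for every $k$:

- **(a)** $C_k$ induces a tournament or a directed cycle;
- **(b)** every vertex of $C_k$ senses every vertex of $A_k$;
- **(c)** if $|A_k|<d$ then $A_k=X_{k-1}$, and if $|A_k|<d-1$ then $C_k$ is a tournament.

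These conditions can be checked in linear time by finding the strong components and counting edges. Theorem 1(i) and Lemma 4 below show that the choice of listing does not matter.

### 3.2 Generic exponential stability

**Theorem 1 (Generic directed exponential stability).** Let Assumption 1 hold.

1. **(i)** If $\vec{\mathcal G}$ is a $d$-cascade, then (1) is generically stable for unit gains and for all agent gains. If $d\le3$, it is stable for these gains at every target in general position.
2. **(ii)** Suppose that $d\ge3$, or that $d=2$ and $|\mathcal E|=2n-3$. If (1) is generically stable for some positive gains, then $\vec{\mathcal G}$ is a $d$-cascade.
3. **(iii)** If $d=2$ and (1) is generically stable for all agent gains, then $\vec{\mathcal G}$ is a $2$-cascade.

In particular, for $d\ge3$, the unit-gain controller is generically stable if and only if $\vec{\mathcal G}$ is a $d$-cascade. △

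For an acyclic orientation, Definition 1 says that the $k$th vertex senses at least $\min(d,k-1)$ others. This is the case already settled by Theran et al. (2026). The next examples contain cycles.

**Example 1 (Complete graphs).** Each of the $2^{\binom n2}$ orientations of $K_n$ is a $d$-cascade. Now take the tournament on $\mathbb Z/5$ with $i\to i+1$ and $i\to i+2$, and delete one edge. The result is minimally $3$-rigid and strongly connected, but violates (a). No positive gains make it generically stable in $\mathbb R^3$. ◊

**Example 2 (Rings).** Let all agents on a directed cycle, of any length, sense all members of a closed tournament on at least $d-1$ vertices. This is a $d$-cascade. In the plane it includes every wheel whose directed rim senses a leader at the hub. ◊

### 3.3 Proof of Theorem 1(i)

Fix agent gains. The matrix $L$ is block triangular with diagonal blocks $L[C_k]$. We study the two kinds of component and then count zero eigenvalues.

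**Lemma 2 (Tournaments).** For a tournament on any number of vertices and generic $p$, all eigenvalues of the map induced by $L$ on $\mathbb R^{dn}/\mathcal T$ have positive real part. For $d\le3$, general position suffices.

*Proof.* We use the inner product $\langle x,x'\rangle_\lambda=\sum_i\lambda_ix_i^\top x_i'$. It is enough to show that $\langle x,Lx\rangle_\lambda>0$ for every nonzero $x$ orthogonal to $\mathcal T$. Put
$$y_i=\lambda_ix_i,\qquad M=\sum_iy_ip_i^\top,\qquad a_{ij}=y_i^\top(p_i-p_j).$$
Orthogonality to $\mathcal T$ means that $\sum_iy_i=0$ and that $M$ is symmetric. Each pair of vertices carries exactly one edge, so
$$\langle x,Lx\rangle_\lambda=\sum_{i\to j}\lambda_ja_{ij}\Big(\frac{a_{ij}}{\lambda_i}+\frac{a_{ji}}{\lambda_j}\Big)=\sum_{i\to j}\frac{\lambda_j}{\lambda_i}a_{ij}^2+\frac12\sum_{i,j}a_{ij}a_{ji}.$$
The last sum does not depend on the orientation. Expand
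$$a_{ij}a_{ji}=(y_i^\top p_i-y_i^\top p_j)(y_j^\top p_j-y_j^\top p_i).$$
The two terms with a minus sign sum to zero because $\sum_iy_i=0$. The other two sum to $(\operatorname{tr}M)^2+\operatorname{tr}(M^2)$. Since $M$ is symmetric, we obtain
$$\langle x,Lx\rangle_\lambda=\sum_{i\to j}\frac{\lambda_j}{\lambda_i}a_{ij}^2+\frac12(\operatorname{tr}M)^2+\frac12\operatorname{tr}(M^\top M).\tag{2}$$
This is nonnegative, and it vanishes only if
$$y_i^\top(p_i-p_j)=0\ \text{ for all } i\to j,\qquad\sum_iy_i=0,\qquad\sum_iy_ip_i^\top=0.\tag{3}$$

We show that (3) forces $y=0$ for generic $p$, by induction on the number of vertices and for all $d\ge0$ at once. The claim is clear for one vertex and for $d=0$. It is a full-rank condition, so one configuration suffices. Pick a vertex $v$. If $v$ senses at least $d$ vertices, then $y_v=0$ for generic $p$, and induction applies to the remaining vertices.

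Otherwise, place the remaining vertices generically in $\mathbb R^{d-1}\times\{0\}$ and put $p_v=e_d$, the last unit vector. The last column of $M=0$ gives $y_v=0$. The first $d-1$ coordinates of the other $y_i$ solve (3) in dimension $d-1$, so they vanish by induction. Thus $y_i=h_ie_d$, and $h_i=0$ whenever $i\to v$. Hence $h$ is an affine dependency among the at most $d-1$ points sensed by $v$. These points are generic in $\mathbb R^{d-1}$, so $h=0$.

Finally, let $d\le3$, let $p$ be in general position, and let $U\neq\emptyset$ be the support of a solution of (3). Each coordinate of $y$ is an affine dependency, so $|U|\ge d+2$. Each vertex of the tournament $U$ senses at most $d-1$ vertices, so $|U|\le2d-1$. Hence $d=3$ and $|U|=5$. The affine dependency on $U$ is then unique up to scale, so the $y_i$ are parallel. By (3) the five points are coplanar, a contradiction. ∎

**Lemma 3 (Cycles).** Let the component $C$ be a directed cycle satisfying (b), with anchor set $A$, and let $p$ be in general position. Every nonzero eigenvalue of $L[C]$ has positive real part. Zero is not an eigenvalue if $|A|\ge d$, and it has multiplicity at most one if $|A|=d-1$.

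*Proof.* Index $C$ cyclically, with $i\to i+1$, and put
$$z_i=\sqrt{\lambda_{i+1}}\,(p_i-p_{i+1}),\qquad D_i=\sum_{a\in A}\lambda_a(p_i-p_a)(p_i-p_a)^\top.$$
Then $(L[C]x)_i=D_ix_i+z_iz_i^\top(x_i-x_{i+1})$. Let $\operatorname{Re}s\ge0$, with $s\ne0$ if $|A|<d$. The matrices $H_i=sI+D_i$ are invertible. Set
$$\delta_i=\det H_i,\quad\alpha_i=z_i^\top H_i^{-1}z_i,\quad\beta_i=z_{i-1}^\top H_i^{-1}z_{i-1},\quad\gamma_i=z_{i-1}^\top H_i^{-1}z_i.$$
The matrix determinant lemma leaves a cyclic bidiagonal determinant with entries $1+\alpha_i$ and $-\gamma_{i+1}$, so
$$\det(sI+L[C])=\Big(\prod_i\delta_i\Big)\Big(\prod_i(1+\alpha_i)-\prod_i\gamma_i\Big).\tag{4}$$

We bound the loop gain $\prod_i\gamma_i$ in two steps. First, let $u$ and $v$ be the coordinate vectors of $z_{i-1}$ and $z_i$ in a real orthonormal eigenbasis of $D_i$. The eigenvalues $\zeta_r$ of $H_i^{-1}$ lie in one closed quadrant, so $c_{rt}=\operatorname{Re}(\zeta_r\bar\zeta_t)\ge0$. By Cauchy–Schwarz,
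$$|\gamma_i|^2=\sum_{r,t}c_{rt}u_ru_tv_rv_t\le\Big(\sum_{r,t}c_{rt}u_r^2u_t^2\Big)^{1/2}\Big(\sum_{r,t}c_{rt}v_r^2v_t^2\Big)^{1/2}=|\beta_i|\,|\alpha_i|.$$

Second, by Cramer's rule, $\delta_i\alpha_i$ is $\|z_i\|^2$ times the determinant of the compression of $H_i$ to $z_i^\perp$. The vectors $p_i-p_a$ and $p_{i+1}-p_a$ have the same projection to $z_i^\perp$, so $H_i$ and $H_{i+1}$ have the same compression. Hence $\delta_i\alpha_i=\delta_{i+1}\beta_{i+1}$, and $\prod_i\alpha_i=\prod_i\beta_i$.

Since $\operatorname{Re}\alpha_i\ge0$, the two steps give
$$\Big|\prod_i\gamma_i\Big|\le\prod_i|\alpha_i|<\prod_i|1+\alpha_i|.$$
So (4) is nonzero, which proves all but the last assertion.

Let $|A|=d-1$ and let $s>0$ be real. Then $\alpha_i>0$, and the same bound shows that (4) is at least $\delta_1\prod_{i\ne1}(\delta_i\alpha_i)$. As $s\to0$, each $\delta_i\alpha_i$ has a positive limit, because the points of $A\cup\{i,i+1\}$ are affinely independent. Also $\delta_1$ has a simple zero at $s=0$, because $D_1$ has rank $d-1$. So (4) vanishes to order at most one. ∎

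*Counting zero eigenvalues.* In general position, $\dim\mathcal T=\tau$ on $d$ or more points, and $\dim\mathcal T=\tau-1$ on $d-1$ points.

If $|A_k|\ge d$, then all eigenvalues of $L[C_k]$ have positive real part. For a cycle this is Lemma 3. For a tournament, add edges to make $A_k$ a tournament, and apply Lemma 2 to the tournaments $A_k$ and $A_k\cup C_k$. Their characteristic polynomials both have exactly $\tau$ zero roots, and their quotient is the characteristic polynomial of $L[C_k]$.

Now let $k$ be the last index with $|A_k|<d$; it exists because $A_1=\emptyset$. By (c), $|X_{k-1}|<d$. So all earlier components have fewer than $d-1$ anchors, and (b) and (c) make $X_{k-1}$ a tournament or empty. Moreover $|X_k|\ge d$, since $X_k$ either equals $\mathcal V$ or contains $A_{k+1}$.

If $C_k$ is a tournament, then so is $X_k$, and $L[X_k]$ has $\tau$ zero eigenvalues. Otherwise $|X_{k-1}|=d-1$. Then $L[X_{k-1}]$ has $\tau-1$ zero eigenvalues and $L[C_k]$ has at most one. In both cases $L$ has at most $\tau$ zero eigenvalues, and all the others have positive real part. Since $\mathcal T\subseteq\operatorname{Ker}L$, Lemma 1 completes the proof. ∎

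## 4. Unstable Orientations

We now prove the converses. Condition (c) is a matter of rigidity, and we deal with it first.

**Lemma 4 (Closed sets).** If (1) is generically stable for some positive gains, then every closed set induces a $d$-rigid graph. If (a) and (b) also hold, then so does (c).

*Proof.* Let $X$ be closed and $p$ generic. Restriction to $X$ is surjective and intertwines $L$ with $L[X]$. It therefore maps the generalized kernel of $L$, which is $\mathcal T$, onto that of $L[X]$. Every infinitesimal flex of $X$ lies in $\operatorname{Ker}L[X]$, so it is trivial.

Suppose that $|A_k|<d$, $j\in X_{k-1}\setminus A_k$ and $i\in C_k$. The points of $A_k\cup\{i,j\}$ are affinely independent, so some trivial motion $x$ vanishes on $A_k$ and has $x_i^\top(p_i-p_j)\ne0$. Applying it to $C_k$ while holding $X_{k-1}$ fixed gives a nontrivial flex of $X_k$, which is impossible. Hence $A_k=X_{k-1}$.

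Suppose further that $|A_k|\le d-2$ and that $C_k$ is a cycle of length at least four. Then $X_k$ is a spanning subgraph of the $|A_k|$-fold cone over this cycle. A graph is $r$-rigid if and only if its cone is $(r+1)$-rigid (Whiteley, 1983). The cycle is flexible in dimension $d-|A_k|\ge2$, so $X_k$ is not $d$-rigid, a contradiction. ∎

### 4.1 Four families of obstructions

An *obstruction* consists of a directed path $v=v_0\to v_1\to\dots\to v_k=u$ together with one of the following, where $a$ and $b$ are new vertices.

- **O1** ($k\ge2$): the edges $u\to v$ and $u\to a$, and any set of edges $v_j\to a$ with $0<j<k$.
- **O2** ($k\ge2$): the edges $u\to v$ and $u\to a\to v$.
- **O3** ($k\ge2$): the edges $u\to a\to v$, $u\to b\to v$ and $b\to a$.
- **O4** ($k\ge1$): the edges $u\to a\to v$ and $u\to b\to v$.

The smallest member of O4 is the two-cycles formation studied by Belabbas (2011).

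**Lemma 5 (Obstructions are unstable).** Every obstruction has a planar configuration at which $L$ has a negative eigenvalue for all positive gains.

*Proof.* Put $N=R\vec R^\top$. The nonzero eigenvalues of $L$ are those of $NW$, so it suffices to make $\det N<0$. All out-degrees are at most two. We use only configurations in which the edge vectors leaving each vertex are linearly independent.

The edge $e=(v\to v_1)$ is the only one leaving $v$, and deleting it leaves an acyclic graph. The matrix $N'$ obtained by deleting row and column $e$ is thus block triangular with Gram matrices on its diagonal, and $\det N'>0$. By the Schur complement formula,
$$\frac{\det N}{\det N'}=(Rx)_e,\qquad\text{where } x=\vec R^\top\omega,\quad\omega_e=1,\quad(Rx)_f=0\ \text{ for } f\ne e.$$
Write $z_j=p_{v_j}-p_{v_{j+1}}$. Then $x_v=z_0$. Every other $x_i$ is the unique vector in the span of the edges leaving $i$ that preserves their lengths to first order.

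An interior vertex $v_j$ moves along a direction $n_j$. If $v_j\to a$ (in O1, where $x_a=0$), then $n_j=J(p_{v_j}-p_a)$. Otherwise $n_j=z_j$. The relations $z_j^\top x_{v_j}=z_j^\top x_{v_{j+1}}$ for $0<j<k$ give
$$\frac{\det N}{\det N'}=\|z_0\|^2-\kappa\,z_{k-1}^\top x_u,\qquad\kappa=\prod_{j=1}^{k-1}\frac{z_{j-1}^\top n_j}{z_j^\top n_j}.\tag{5}$$
Place the path generically, so that in particular $z_0^\top(p_u-p_v)\neq0$. In O2–O4, $\kappa$ is then a nonzero constant. In each case we give a one-parameter family along which (5) has a simple pole, and hence takes negative values.

*O1.* Here $x_u=\mu J(p_u-p_a)$, with
$$\mu\,(p_u-p_v)^\top J(p_u-p_a)=(p_u-p_v)^\top z_0\ne0.$$
Move $p_a$ transversally through a generic point of the line $p_up_v$. Then $\mu$ has a simple pole. Since $k\ge2$, the crossing point lies on no line spanned by an edge of the path. So $\kappa$ and $z_{k-1}^\top J(p_u-p_a)$ have finite nonzero limits.

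*O2 and O3.* Put $p_a=p_v+tJz_0$, and in O3 take $p_b$ generic. The trivial motion $z_0+t^{-1}J(p_i-p_v)$ equals $z_0$ at $v$ and vanishes at $a$. By uniqueness it agrees with $x$ at $a$, $b$ and $u$. Since $k\ge2$, we have $z_{k-1}^\top J(p_u-p_v)\ne0$, so (5) has a simple pole at $t=0$.

*O4.* Fix $p_a=p_v+tJz_0$ with $t$ generic. Then $x_a=0$ and $z_{k-1}^\top J(p_u-p_a)\ne0$. The vector $x_b$ is the projection of $z_0$ onto the span of $p_b-p_v$. So $x_u=\mu J(p_u-p_a)$, with
$$\mu\,(p_u-p_b)^\top J(p_u-p_a)=\frac{\big(z_0^\top(p_b-p_v)\big)\big((p_b-p_v)^\top(p_u-p_b)\big)}{\|p_b-p_v\|^2}.$$
Neither factor in the numerator vanishes identically for $p_b$ on the line $p_up_a$: the first is nonzero at $p_u$, and the second has degree two along the line. Moving $p_b$ transversally through a generic point of this line gives the pole. ∎

Agent gains cannot be replaced by arbitrary edge gains in Theorem 1(i). Indeed, adding $b\to a$ to the smallest O4 gives a tournament, and the instability survives if the new edge has a small gain.

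**Lemma 6 (Forbidden subgraphs).** If no induced subgraph of $\vec{\mathcal G}$ is an obstruction, then (a) and (b) hold.

*Proof.* **Step 1.** *If a chordless directed cycle $Z$ senses $a\notin Z$, then either all of $Z$ senses $a$, or $Z\cup\{a\}$ is a tournament.*

Take a counterexample with $Z$ shortest. If $a$ senses nothing in $Z$, we have O1. Otherwise choose $u,v\in Z$ with $u\to a\to v$ so that the path $P$ from $v$ to $u$ along $Z$ is shortest. No interior vertex of $P$ is adjacent to $a$. Let $b$ follow $u$ on $Z$.

If $b=v$, we have O2. If $b\to v$, then $Z\cup\{a\}$ is O4, or O3 (possibly with $a$ and $b$ exchanged), or a tournament. In the remaining case $b$ is not adjacent to $v$. Then $P\cup\{a\}$ is a shorter chordless cycle, and it forms a counterexample with $b$.

In particular, a vertex sensed by a directed triangle is adjacent to all three of its vertices.

**Step 2.** *If a strong tournament is split into two nonempty classes, some directed triangle meets both.*

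Suppose not, and let $B$ be a maximal strong subset of one class. If some $c\notin B$ both senses a vertex of $B$ and is sensed by $B$, then $B$ has an edge from an out-neighbor of $c$ to an in-neighbor of $c$. This gives a triangle through $c$. If there is no such $c$, strong connectivity gives an edge $c\to c'$ outside $B$ such that all of $B$ senses $c$ and $c'$ senses all of $B$. Either way the new vertices lie on a triangle meeting $B$. They belong to the class of $B$ and enlarge it, a contradiction.

**Step 3.** *If a strong tournament $T$ senses $a\notin T$, then $a$ is adjacent to all of $T$.*

Split $T$ into the vertices $I$ that sense $a$, the vertices $O$ sensed by $a$, and the rest $U$. Suppose $U\ne\emptyset$. By Step 1, no directed triangle of $T$ meets both $I$ and $U$. Applying Step 2 to $I$ and to $U$ therefore gives edges $o\to i$ and $o'\to u$, with $o,o'\in O$, $i\in I$ and $u\in U$.

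The triangle $(a,o,i)$ cannot sense $u$, so $u\to i$. If $o'\to i$, the triangle $(a,o',i)$ senses $u$. If $i\to o'$, the triangle $(o',u,i)$ senses $a$. Both contradict Step 1, since $a$ and $u$ are not adjacent.

**Step 4.** *Every strong set is a tournament or a directed cycle.*

Let $H$ be a minimal counterexample. A shortest directed cycle of $H$ is chordless, so it is a proper subset. Extend it to a maximal proper strong subset $T$ of $H$. Then $|T|\ge3$, and $T$ is a tournament or a cycle. There is a path $a_1\to\dots\to a_r$ in $H\setminus T$ such that $T$ senses $a_1$ and $a_r$ senses a vertex of $T$. By maximality, its vertex set is $B=H\setminus T$.

If $r=1$, Steps 1 and 3 make $H$ a tournament. So $r\ge2$. By maximality, $a_1$ senses nothing in $T$, and $T$ does not sense $a_r$. By Steps 1 and 3, all of $T$ senses $a_1$.

Suppose $a_r\to i\to j$ with $i,j\in T$. The set $B\cup\{i,j\}$ is strong and proper. It is not a cycle, as $i$ senses both $j$ and $a_1$. So it is a tournament, and $a_r\to j$. Since $T$ is strong, it follows that $a_r$ senses all of $T$. Now $B\cup\{i,j\}$ is strong, proper and not a cycle for *any* distinct $i,j\in T$. All these sets are tournaments, so $H$ is a tournament, a contradiction.

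Step 4 gives (a). An anchor senses nothing in its component, so Steps 1 and 3 give (b). ∎

### 4.2 Isolating an induced subgraph

With the gains fixed, we cannot switch off the agents outside an obstruction. One extra dimension lets us do this geometrically.

**Lemma 7 (Isolation).** Fix positive gains and a set $S\subseteq\mathcal V$. Let $L_0$ be the matrix $L$ of the subgraph induced by $S$, at a planar configuration $q$. Suppose that $L_0$ has an eigenvalue $-s_0<0$. Then for every $d\ge3$ there is a configuration of $\vec{\mathcal G}$ in $\mathbb R^d$ at which $L$ has an eigenvalue with negative real part.

*Proof.* Embedding a configuration in a higher dimension only adds zero eigenvalues, so let $d=3$. For $\varepsilon>0$, choose the configuration and the coordinates for $x$ as follows:
$$p_i=(\sqrt\varepsilon\,q_i,1),\quad x_i=(y_i/\sqrt\varepsilon,h_i)\quad(i\in S),\qquad p_j=0,\quad x_j=(\theta_j/\sqrt\varepsilon,h_j)\quad(j\notin S).$$
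Put $\rho=h+Qy\in\mathbb R^n$, where $(Qy)_i=q_i^\top y_i$ on $S$ and $Qy$ vanishes off $S$. Edges with both ends outside $S$ contribute nothing to $L$. On a *cut edge*, joining $i\in S$ and $j\notin S$ in either direction, $Rx$ has the entry $\rho_i-\rho_j-q_i^\top\theta_j$. Hence
$$L(h,\theta,y)=\big(f,\ \varepsilon(\Gamma\rho+D\theta),\ \varepsilon(L_0y+Q^\top f)\big),\qquad f=\Lambda\rho+B\theta.$$
Here $\Lambda$ is the weighted Laplacian of the directed graph of cut edges. With sums over cut edges, and for $i\in S$ and $j\notin S$, the other matrices are
$$(B\theta)_i=-\sum_{i\to j}w_{ij}q_i^\top\theta_j,\qquad(B\theta)_j=\sum_{j\to i}w_{ji}q_i^\top\theta_j,$$
$$(\Gamma\rho)_j=\sum_{j\to i}w_{ji}(\rho_j-\rho_i)q_i,\qquad(D\theta)_j=\sum_{j\to i}w_{ji}q_iq_i^\top\theta_j.$$
None of them depends on $\varepsilon$, and $D$ is positive semidefinite.

In $\det(\varepsilon sI+L)$, substitute $h=\rho-Qy$ and factor $\varepsilon$ out of the last two block rows. Then subtract $Q^\top$ times the first block row from the third, and eliminate $\theta$. With $\Lambda_s=\Lambda-B(sI+D)^{-1}\Gamma$, this gives
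$$\det(\varepsilon sI+L)=\varepsilon^{2n}\det(sI+D)\det\begin{pmatrix}\Lambda_s+\varepsilon sI&-\varepsilon sQ\\-\varepsilon sQ^\top&sI+L_0+\varepsilon sQ^\top Q\end{pmatrix}.\tag{6}$$

Let $r$ be the number of closed strong components of the cut graph on $\mathcal V$. We claim that, for large real $s$, zero is a semisimple eigenvalue of $\Lambda_s$ of multiplicity $r$. The entry $(i,i')$ of $\Lambda_s$ vanishes unless $i'$ is reachable from $i$ in the cut graph, and $\Lambda_s\mathbf 1=0$. So $\Lambda_s$ is block triangular along the strong components, and each closed block is singular and supplies a left null vector of $\Lambda_s$. By Perron–Frobenius, the closed blocks of $\Lambda$ have a simple zero eigenvalue and its other blocks are invertible. The claim follows because $\Lambda_s\to\Lambda$ as $s\to\infty$.

For such $s$, as $\varepsilon\to0$,
$$(\Lambda_s+\varepsilon sI)^{-1}=O(\varepsilon^{-1}),\qquad\det(\Lambda_s+\varepsilon sI)=(\varepsilon s)^r\big(\pi(s)+O(\varepsilon)\big),$$
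where $\pi(s)\ne0$ is the sum of the principal minors of $\Lambda_s$ of order $n-r$. The function $\pi$ is rational, with poles only in $(-\infty,0]$. The Schur complement of the upper left block in (6) is $sI+L_0+O(\varepsilon)$.

The left side of (6) is a polynomial in $(s,\varepsilon)$, and these expansions hold for all large $s$. So $\Phi(s,\varepsilon)=\varepsilon^{-2n-r}\det(\varepsilon sI+L)$ is a polynomial, and
$$\Phi(s,0)=s^r\,\pi(s)\det(sI+D)\det(sI+L_0)$$
as rational functions. Thus $\Phi(\cdot,0)$ is not identically zero and vanishes at $s_0$. By Hurwitz's theorem, for small $\varepsilon>0$ the polynomial $\Phi(\cdot,\varepsilon)$ has a root $s$ near $s_0$. Then $-\varepsilon s$ is the required eigenvalue. ∎

### 4.3 Minimally rigid graphs in the plane

In the plane there is no spare dimension. For minimally rigid graphs we factor a determinant instead, in the spirit of the pure condition of White and Whiteley (1983).

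**Lemma 8.** Let $d=2$ and $|\mathcal E|=2n-3$, and let (1) be generically stable for some positive gains. Then every strong component with more than one vertex is a closed directed triangle.

*Proof.* The graph is minimally rigid by Lemma 4. For generic $p$, all eigenvalues of $R\vec R^\top W$ have positive real part. So the rows of $\vec R$ are independent, and all out-degrees are at most two.

Let $C$ be a strong component with more than one vertex. Grouping edges by the component of their tail makes $R\vec R^\top$ block triangular. The determinant $\Delta$ of the block of $C$ is positive generically, and hence nonnegative everywhere.

Let $C'\subseteq C$ consist of the vertices of out-degree one. For $i\in C\setminus C'$, let $\phi_i$ be the determinant of the two edge vectors leaving $i$. These vectors form a $2\times2$ diagonal block of $\vec R$, so $\phi_i$ divides $\Delta$. The polynomial $\phi_i$ is irreducible and changes sign, so it generates the ideal of its real zero set (Bochnak et al., 1998, Theorem 4.5.1). Since $\Delta\ge0$, the quotient $\Delta/\phi_i$ vanishes on that set, and $\phi_i^2$ divides $\Delta$. No two $\phi_i$ involve the same three vertices, as there are no opposite edges. Therefore
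$$\Delta=\Psi\prod_{i\in C\setminus C'}\phi_i^2,\qquad\Psi\ge0,\quad\Psi\not\equiv0,\quad\deg\Psi=2|C'|.$$

Let $Y$ be the set of vertices outside $C$ that are reachable from $C$. The nonnegative numbers $2-\operatorname{outdeg}(i)$ sum to $3$ over $\mathcal V$. They also sum to $3$ over any closed set $X$ with $|X|\ge2$, since $X$ spans at most $2|X|-3$ edges. Both $Y$ and $C\cup Y$ are closed. So $|C'|$ is $0$, $1$ or $3$ according as $|Y|\ge2$, $|Y|=1$ or $Y=\emptyset$.

We use the following source of zeros of $\Psi$. Suppose that the edge vectors leaving each vertex of $C$ are independent. Suppose also that an infinitesimal rotation $x_i=J(p_i-c)$ vanishes on $Y$ and is parallel, at each $i\in C'$, to the edge leaving $i$. Then $x|_C=\vec R^\top\omega$ for a nonzero $\omega$ supported on the edges with tail in $C$. This $\omega$ is in the kernel of the block of $C$, so $\Psi(p)=0$.

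If $|Y|\ge2$, place all of $Y$ at one point $c$ and place $C$ generically. Every vertex of $C$ senses another vertex of $C$, so the independence condition holds. The constant $\Psi$ is then zero, a contradiction.

In the other two cases, unless $C$ is a closed triangle, some $v\in C'$ is not sensed by $C'$. Let $v\to v'$, and fix all points except $p_v$ generically. If $|Y|=1$, let $c$ be the point of $Y$. If $Y=\emptyset$, let $c$ be the intersection of the two lines through the points of $C'\setminus\{v\}$ perpendicular to their outgoing edges. In both cases $c$ is independent of $p_v$, and $c\ne p_{v'}$. So $\Psi$ vanishes for all but finitely many $p_v$ on the circle with diameter $[c,p_{v'}]$.

If $r$ vertices of $C$ sense $v$, then $\Delta$ has degree at most $2r+2$ in $p_v$, while $\prod_i\phi_i^2$ has degree $2r$. Thus $\Psi$ is nonnegative of degree at most two in $p_v$, and its zero set is an affine subspace. That subspace contains a circle, so it is the whole plane. The other points were generic, so $\Psi\equiv0$, a contradiction. ∎

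### 4.4 Proof of Theorem 1(ii) and (iii)

By Lemma 4, it suffices to prove (a) and (b). If $d=2$ and $|\mathcal E|=2n-3$, they follow from Lemma 8.

In the other cases, suppose that (a) or (b) fails. By Lemma 6, some set $S$ induces an obstruction. By Lemma 5, its matrix $L_0$ has a negative eigenvalue at some planar configuration $q$.

If $d\ge3$, Lemma 7 gives a configuration at which $L$ has an eigenvalue with negative real part. This persists on an open set of targets, contradicting generic stability by Lemma 1.

For (iii), extend $q$ to $\mathcal V$ arbitrarily. Take $\lambda_j=1$ on $S$ and $\lambda_j=\varepsilon$ elsewhere. At $\varepsilon=0$, the matrix $L$ is block triangular with $L_0$ as a diagonal block. So for a small fixed $\varepsilon>0$, it has an eigenvalue with negative real part on an open set of targets. This is again a contradiction. ∎

## 5. The Quadratic Certificate, Revisited

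The test in Theorem 3 of Theran et al. (2025) requires
$$\omega^\top R\vec R^\top\omega>0\quad\text{for all nonzero }\omega\in\operatorname{Im}R.\tag{7}$$
It asks the edge error to decrease monotonically, whereas (2) concerns the distance from the target shape in node space. The next result answers their question of when (7) holds generically. Together with Theorem 1, it shows that every cascade other than the planar directed triangle has an open set of stable targets at which (7) fails.

**Theorem 2 (Range of the certificate).** Let Assumption 1 hold and let $\mathcal G$ be $d$-rigid. Then (7) holds at every generic target if and only if $d=2$ and $\vec{\mathcal G}$ is the directed triangle. △

*Proof.* For the directed triangle, divide the rows and columns of $R\vec R^\top$ by the edge lengths. The symmetric part has unit diagonal, and its other entries are, up to sign, half the cosines of the angles. It is strictly diagonally dominant, so (7) holds.

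Conversely, suppose that (7) holds generically for some other orientation. Writing $\omega=Rx$ and using continuity in $p$, the weak form of (7) holds at every configuration. The unit-gain controller is generically stable by the cited theorem, so by Lemma 4 at most one vertex senses nothing. Some vertex $i$ senses two vertices $j$ and $k$: for $n=3$ the graph is the transitive triangle, and for $n\ge4$ we have $|\mathcal E|>n$. We may therefore assume that $j\to l$ for some $l$.

Take $p_i$ of unit length and $p_l$ close to $2p_i$ but linearly independent of $p_i$. Place all other vertices at the origin. Each of them has at most two nonzero edge vectors, and these are independent. So the entries of $Rx$ on the edges meeting $\{i,l\}$ can be prescribed freely, and all other entries vanish.

Choose $\omega_{ij}=1$ and $\omega_{jl}=t$. Let $\omega_{ik}=1$ if $k=l$ and $\omega_{ik}=-1$ otherwise, and set the remaining entries to zero. As $p_l\to2p_i$, the $i$th component of $\vec R^\top\omega$ tends to zero. Only the vertex $j$ contributes in the limit, and
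$$\omega^\top R\vec R^\top\omega\longrightarrow2t+4t^2.$$
This is negative for $t=-1/4$, a contradiction. ∎

## 6. Further directions

One case of the classification remains open: whether a planar formation with redundant edges can be generically stable for unit gains without being a $2$-cascade. By Theorem 1(iii), such an example would lose generic stability for some agent gains. We also do not know whether general position suffices in Lemma 2 when $d\ge4$. Finally, our results are local, and it would be useful to estimate regions of attraction from the identity (2).
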